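# Exact and Optimal Error Exponents in Agnostic PAC Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** The error exponent of a learner is the exponential rate of decay of the probability that its excess risk exceeds a fixed level $\delta$. Hendel and Feder bounded this exponent for empirical risk minimization (ERM), assuming deterministic labels and a stable optimum. We remove both assumptions. For every VC class and every distribution we find the exact exponent of ERM with a small optimization tolerance. In the stable case we give a closed form for exact ERM. We then determine the best exponent that any learner can guarantee over VC classes, as a function of $\delta$ and of a bound on the optimal risk. ERM does not attain it, but a softened vote of hypotheses does. With no restriction on the distribution and $\delta\le 3/10$, the optimal exponent is $-\frac12\ln(1-4\delta^2)$, more than four times the worst-case exponent of ERM.

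## I. Introduction

A PAC guarantee involves a sample size $n$, an accuracy $\delta$ and a failure probability $\eta$. Their optimal relation in binary classification is now known up to universal constants [2]. For fixed $\delta$, however, $\eta$ is exponentially small in $n$ and these constants appear in the exponent. Two learners with the same order of sample complexity can therefore have exponentially different failure probabilities.

Hendel and Feder [1] proposed comparing learners by this exponent. Their main theorem assigns to ERM the exponent $\min\{\delta/4,d\}$, where $d$ is a KL projection. It requires deterministic labels, a unique and stable optimum, and small $\delta$.

We improve this theorem in two directions. First, we find the exact distribution-dependent exponent without these assumptions (Theorem 1). In the setting of [1], the term $\delta/4$ is replaced by an exact term that is at least $-\ln(1-\delta)$ (Theorem 2).

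Second, we optimize over learners. Theorem 3 gives the worst-case exponent of ERM. Theorem 4, our main result, constructs a learner with a larger exponent and proves a matching converse. Over a wide range of parameters, this learner has at accuracy $\delta$ the exponent that ERM has at accuracy $2\delta$.

### A. Related Work

Mathiasen, Qian and Zhivotovskiy [2] gave a learner that is optimal up to constants at every value $L$ of the optimal risk. Their bound yields an exponent of order $\delta^2/(L+\delta)$. We find the exact value, although our learner, unlike theirs, is tuned to $L$ and $\delta$ and is not optimized in the VC dimension. Exponents under margin conditions were found up to constants in [3]. Kontorovich and Pinelis [4] proved that, when the class shatters its finite domain, ERM is asymptotically minimax for the *expected* excess risk, including the constant. Our results show that this fails for the exponent. The universal rates of [5], [6] also concern the expected excess risk.

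The KL form of Theorem 1 is the one suggested by large deviation principles for empirical processes [7] and M-estimators [8], and its converse follows Bahadur [9]. Cramér transforms were brought into VC bounds in [10], and large-deviation optimality of decision rules was studied in [11]. Our uniform Chernoff bound uses Devroye's long ghost sample [12].

The closest work in technique concerns adversarial noise. There, Cesa-Bianchi et al. [13] showed that randomized hypotheses reduce the error, and Blanc [14] obtained the optimal reduction. Blanc's learner applies a link function to a mixture of hypotheses so as to certify a linear inequality against the whole class. Ours has the same architecture. The new ingredients are a logarithmic certificate that gives the exact exponent, the inequality that makes it feasible (Lemma 4), and the matching converse.

## II. Problem Formulation

The sample consists of $n$ i.i.d. pairs $z_i=(x_i,y_i)$ from a distribution $P$ on $\mathbf X\times\{-1,1\}$. Labels may be noisy. We write $Pg$ for the expectation of $g$ and $P_ng$ for its sample mean. The hypothesis class $F\subseteq\{-1,1\}^{\mathbf X}$ has finite VC dimension $v\ge1$. As usual, all events and selections are assumed measurable.

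A *classifier* is a function $f:\mathbf X\to[-1,1]$, which predicts $+1$ with probability $(1+f(x))/2$. It is *binary* if its values are $\pm1$. Its loss is $\ell_f(x,y)=(1-yf(x))/2$, and
$$R_P(f)=P\ell_f,\qquad L_P=\inf_{h\in F}R_P(h),\qquad \Delta_P(f)=R_P(f)-L_P .$$
We drop the subscript of $\Delta_P$ when $P$ is fixed.

### A. PAC Learning

A learner maps the sample, and possibly independent randomness, to a classifier $\hat f_n$. Its PAC error probability is
$$\eta_n(P)=\Pr\big(\Delta_P(\hat f_n)>\delta\big).$$
Its *lower* and *upper exponents* at $P$ are the $\liminf$ and $\limsup$ of $-\frac1n\ln\eta_n(P)$. We write $a_n\doteq e^{-nE}$ if $-\frac1n\ln a_n\to E\in[0,\infty]$.

A learner is *proper* if $\hat f_n\in F$. A proper learner is *consistent* if $\Delta_Q(\hat f_n)\to0$ in probability under every distribution $Q$.

An *$s$-ERM* is a hypothesis whose number of training mistakes is within $s$ of the minimum over $F$. Put
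$$p_n(s)=\Pr\big(\text{some $s$-ERM has }\Delta_P>\delta\big).$$
Thus $p_n(0)$ is the error probability of ERM with worst-case tie breaking, the quantity studied in [1].

### B. VC Theory

We use three classical facts [15], [16]:

- $F$ induces at most $(T+1)^v$ labelings of any $T$ points.
- Every ERM is consistent.
- $F$ is totally bounded in $L^1(P)$.

Hence the $L^1(P)$-closure $\bar F$ is a compact set of binary classifiers, and it contains some $f^*$ with $R_P(f^*)=L_P$. Any fixed $f\in\bar F$ almost surely agrees on the sample with some member of $F$, since it agrees with a given $h$ with probability at least $1-nP(h\ne f)$.

## III. Preliminaries

**Definition 1 (GLP, after [1]).** We say that $h$ *dominates* $f$ if $\ell_h\le\ell_f$ $P$-almost surely. An element of $\bar F$ is a *generalized optimum point* (GLP) if no other element of $\bar F$ dominates it.

Consider the example of [1]: $x$ is uniform on $[0,1]$, $y=1$ exactly on $(0.6,0.9)$, and $f_\theta(x)=1$ exactly when $x\ge\theta$. The GLPs are $f_{0.6}$ and $f_1$. In contrast, if $0<P(y=1\mid x)<1$ almost surely, then every element of $\bar F$ is a GLP, whatever the class.

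**Definition 2 (Cost).** With $D$ denoting KL divergence, the cost of making $f\in\bar F$ optimal is
$$J(f)=\inf\{D(Q\|P):R_Q(f)\le R_Q(h)\ \text{for all }h\in F\}.$$
Let $F_\delta=\{f\in F:\Delta(f)>\delta\}$, with $L^1(P)$-closure $\overline{F_\delta}$. With $\inf\emptyset=\infty$, define
$$E(\delta)=\inf_{f\in\overline{F_\delta}}J(f),\qquad G(\delta)=\inf\{J(f):f\text{ is a GLP},\ \Delta(f)>\delta\}.$$

Lemma 3 gives a dual formula for $J$. It also gives the bound $J(f)\ge\psi(a_f,b_f)$, where
$$\psi(a,b)=-\ln\big(1-(\sqrt a-\sqrt b)^2\big),\quad a_f=P(\ell_f>\ell_{f^*}),\quad b_f=P(\ell_f<\ell_{f^*}).$$
Note that $\Delta(f)=a_f-b_f$. In the example, $f_1$ has $(a_f,b_f)=(0.3,0.1)$.

**Definition 3 (Rich class).** $F$ is *rich* if for every $M$ there are distinct points $x_0,\dots,x_M$ with the following property. For each $u\in\{-1,1\}$ and $1\le j\le M$, some $f_{u,j}\in F$ equals $u$ at $x_0$, equals $1$ at $x_j$, and equals $-1$ at the other points.

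The $k$-boundary class of [1], whose members change label at $k$ points of the line, is rich for $k\ge3$. So is the class of linear classifiers in dimension at least $3$: place $x_1,\dots,x_M$ on a circle and $x_0$ off its plane.

## IV. Theoretical Results

We begin with a fixed distribution.

**Theorem 1.** *Let $P$ and $\delta>0$ be arbitrary.*

*(a) If $s_n/\ln n\to\infty$ and $s_n/n\to0$, then $p_n(s_n)\doteq e^{-nE(\delta)}$. In particular, every ERM has lower exponent at least $E(\delta)$.*

*(b) Every consistent proper learner has upper exponent at most $G(\delta)$.*

*(c) If every element of $\bar F$ is a GLP, then $E(\delta)=G(\delta)$ for all but countably many $\delta$. Wherever they are equal, every exact ERM has exponent $E(\delta)$ and no consistent proper learner has a larger one.*

Some tolerance is necessary in part (a).

**Proposition 1.** *There are a class with $v\le2$ and a distribution such that, for $\delta=1/4$, the sequence $\frac1n\ln p_n(0)$ has no limit.*

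Both statements are proved in Appendix B. In the stable case no tolerance is needed.

**Assumption 1.** We have $f^*\in F$, and for some $\gamma>\delta$ every $f\in F$ with $\Delta(f)<\gamma$ is dominated by $f^*$.

**Assumption 2.** There is a countable $F_0\subseteq F$ such that every $f\in F$ is a pointwise limit of a sequence in $F_0$.

The hypotheses of [1] imply Assumption 1, with $\gamma$ equal to their $\delta_{max}$. Assumption 2 is a standard measurability condition, satisfied by the $k$-boundary and linear classes.

**Theorem 2.** *Under Assumptions 1 and 2,*
$$p_n(0)\doteq\exp\big(-n\min\{-\ln(1-\delta_+),\,d\}\big),$$
*where*
$$\delta_+=\inf\{\Delta(f):f\in F_\delta,\ b_f=0\},\qquad d=\inf\{\psi(a_f,b_f):f\in F,\ b_f>0\}.$$
*A term of the minimum is omitted if its defining set is empty.*

The proof is in Appendix C. With finitely many GLPs, $d$ is the constant of [1]. Indeed, that constant is the smallest $\psi(a_f,b_f)$ over GLPs $f\ne f^*$, and passing to a dominating hypothesis cannot increase $\psi(a_f,b_f)$. Since $-\ln(1-\delta_+)>\delta$, the true exponent exceeds $\min\{\delta/4,d\}$ whenever $\delta/4<d$. The equality stated in [1] should therefore be read as a lower bound on the exponent.

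We now turn to guarantees over $\mathcal P_L=\{P:L_P\le L\}$, where $L>0$. Taking $L=1$ allows all distributions.

We say that a family of learners *cannot exceed* $E$ on $\mathcal P_L$ if, for every $\epsilon>0$, there is a finite $\mathcal P'\subset\mathcal P_L$ such that each learner in the family satisfies
$$\max_{P\in\mathcal P'}\eta_n(P)\ge e^{-n(E+\epsilon)}\quad\text{for all large }n.$$
Each such learner then has lower exponent at most $E+\epsilon$ at some fixed $P\in\mathcal P_L$.

**Theorem 3.** *Let $0<\delta<1$, $b_0=\min\{L,(1-\delta)/2\}$ and $E_{\rm ERM}(L,\delta)=\psi(b_0+\delta,b_0)$. For every $P\in\mathcal P_L$,*
$$p_n(0)\le C(L,\delta)\,(n+1)^{2v}e^{-nE_{\rm ERM}(L,\delta)}.$$
*If $|F|\ge3$, learners with binary output cannot exceed $E_{\rm ERM}(L,\delta)$ on $\mathcal P_L$.*

This converse relies on an atom of the feature distribution, at which a binary classifier must commit to one label. The obstruction disappears if predictions may be randomized, or if the features have a density.

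**Theorem 4.** *Let $0<\delta<1/2$, $\lambda=\min\{L,\frac12-\delta\}$ and*
$$E^*(L,\delta)=\begin{cases}-\ln\big(1-(\sqrt{\lambda+2\delta}-\sqrt\lambda)^2\big),&\lambda\ge2\delta/3,\\[2pt] -\ln(1-\delta+\lambda/2),&\lambda<2\delta/3.\end{cases}$$

*(a) There is a learner such that, for all $n$ and all $P\in\mathcal P_L$,*
$$\eta_n(P)\le\exp\Big(-nE^*(L,\delta)+8n^{2/3}\big(v\ln(n+1)\big)^{1/3}+15\Big).$$

*(b) Suppose that $F$ is rich, or that $|F|\ge3$ and $\lambda\ge2\delta/3$. Then the family of all learners cannot exceed $E^*(L,\delta)$ on $\mathcal P_L$.*

*(c) If $\mathbf X=\mathbf R^N$, there is a deterministic learner with binary output whose lower exponent is at least $E^*(L,\delta)$ at every $P\in\mathcal P_L$ whose features have a Lebesgue density.*

The upper bounds on the error probability are proved in Appendix D and the converses in Appendix E. The range $\delta\ge1/2$ is trivial, because the classifier $f\equiv0$ never fails there.

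For $L=1$ and $\delta\le3/10$ the two theorems give
$$E_{\rm ERM}=-\tfrac12\ln(1-\delta^2),\qquad E^*=-\tfrac12\ln(1-4\delta^2).$$
For $k$-boundary and linear classes, the worst-case exponent of ERM is still $E_{\rm ERM}$ when the features are required to have a density (Appendix E). So in that setting a deterministic binary classifier improves on the worst case of ERM. This is compatible with Theorem 1(c), since the new learner is improper and is tuned to $\delta$.

### A. Derivation of the Optimal Learner

Set
$$A=\max\Big\{\tfrac12,\sqrt{\lambda/(\lambda+2\delta)}\Big\},\qquad B=1/A,$$
$$H(r,s)=(1-r)\ln(A+s)+r\ln(B+s).$$
For $0\le r\le\frac12$, the function $H(r,\cdot)$ is strictly increasing and $H(r,0)\le0\le H(r,1-A)$. Let $\sigma(r)$ be its root in $[0,1-A]$. Then $\sigma(\frac12)=0$, and we extend $\sigma$ to $[0,1]$ by $\sigma(1-r)=-\sigma(r)$.

Fix an integer $m\ge1$ and $\varepsilon\in[0,1]$ with $2A-1+\varepsilon>0$. Define a surrogate loss $\Phi$ by
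$$\omega(r)=\ln\frac{B+\sigma(r)+\varepsilon}{A+\sigma(r)+\varepsilon},\qquad\Phi(r)=\int_0^r\omega(u)\,du .$$
For a committee $(f_1,\dots,f_m)\in F^m$, let $r(z)=\frac1m\sum_j\ell_{f_j}(z)$ be the fraction of its members that err on $z$. The learner has two steps.

1. Choose a committee that minimizes $P_n\Phi(r)$.
2. Output $\hat f_n(x)=\sigma(r(x,1))/\tau$, where $\tau=1-A$ if $L<\frac12-\delta$, and $\tau=(B-A)/2$ otherwise.

The minimum in step 1 is over finitely many values. Since $|\sigma|\le1-A\le\tau$, the output is a classifier.

## V. Examples

**A stable problem.** In the example of Section III, Assumption 1 holds with $\gamma=0.2$. For $\delta=0.1$ we have $\delta_+=0.1$ and $d=\psi(0.3,0.1)$. The exponent is therefore $\min\{0.1054,0.0551\}=0.0551$, whereas the formula of [1] gives $0.025$.

**An unstable problem.** Let $x$ be uniform on $[0,1]^2$, with $y=1$ exactly when $x_2\ge x_1$. Let $f_\theta(x)=1$ exactly when $x_2\ge\theta$, for $\theta\in[0,1]$. Then $P(y=1\mid x_2=u)=u$, $\Delta(f_\theta)=(\theta-\frac12)^2$, and every hypothesis is a GLP.

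For $\frac12<\theta<1$, give both labels the density $\sqrt{u(1-u)}$ on the strip $\frac12<u<\theta$ and renormalize. This makes $f_\theta$ optimal and bounds $J(f_\theta)$ from above. Lemma 3 gives the matching lower bound, using weights on thresholds in $[\frac12,\theta]$ whose cumulative sums approximate $\frac12\ln\frac u{1-u}$. The case $\theta<\frac12$ is symmetric. Hence, for $\delta<1/4$, every ERM has exponent
$$E(\delta)=G(\delta)=-\ln\Big(1-\int_0^{\sqrt\delta}\big(1-\sqrt{1-4t^2}\big)\,dt\Big),$$
which is asymptotic to $\frac23\delta^{3/2}$ as $\delta\to0$. Without stability, deterministic labels need not give an exponent linear in $\delta$.

**Worst-case exponents.** For $\delta=0.1$, Theorems 3 and 4 give the following values.

| $L$ | $E_{\rm ERM}$ | $E^*$ |
|---|---|---|
| 0.01 | 0.0552 | 0.0998 |
| 0.1 | 0.0173 | 0.0551 |
| 1 | 0.0050 | 0.0204 |

## VI. Conclusions and Future Research

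We found the exact exponent of ERM without stability assumptions, allowing a tolerance that cannot in general be removed. We also found the best exponent that can be guaranteed for all VC classes at each $(L,\delta)$.

Two questions remain. We do not know whether a single learner attains $E^*(L,\delta)$ for all $L$ at once. For classes that are not rich and $\lambda<2\delta/3$, Theorem 4(a) applies, but we have not determined whether a larger exponent is possible.

## Appendix A: Auxiliary Lemmas

**Lemma 1 (Uniform Chernoff bound).** *Let $\mathcal G$ be a class of functions with values in $[0,K]$, having at most $(T+1)^k$ restrictions to any $T$ points. Suppose $Pg\le\rho$ for all $g\in\mathcal G$. Then for $\beta>0$,*
$$\Pr\Big(\exists g\in\mathcal G:\prod_{i\le n}g(z_i)\ge\beta\Big)\le\frac{2(n+1)^{2k}}\beta\Big(\rho+\frac{2K}n\Big)^n.$$

*Proof.* Draw $n^2$ further points and let $T=n+n^2$. On the event in question, choose a witness $g$ using only the first $n$ points. By Chebyshev's inequality, its mean on the new points is at most $\rho+K/n$ with probability at least $3/4$. Its mean on all $T$ points is then at most $\rho'=\rho+2K/n$. So it suffices to bound, at the cost of a factor $2$, the probability that some $g$ has overall mean at most $\rho'$ and product at least $\beta$.

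Condition on the $T$ points up to a uniformly random ordering. There are at most $(T+1)^k\le(n+1)^{2k}$ restrictions. Fix one with mean at most $\rho'$. By Maclaurin's inequality, its product over a uniformly random $n$-subset has expectation at most $\rho'^n$. Markov's inequality and a union bound finish the proof. ∎

**Lemma 2 (Change of measure).** *Let $D(Q\|P)<\infty$ and $c,\epsilon>0$. For all large $n$, every event $S$ with $Q^n(S)\ge c$ satisfies $P^n(S)\ge e^{-n(D(Q\|P)+\epsilon)}$. The event may also depend on independent randomness.*

*Proof.* By the law of large numbers, for large $n$ the event $\sum_i\ln\frac{dQ}{dP}(z_i)\le n(D(Q\|P)+\epsilon/2)$ has $Q^n$-probability at least $1-c/2$. Intersecting it with $S$ gives $P^n(S)\ge\frac c2e^{-n(D(Q\|P)+\epsilon/2)}$. ∎

**Lemma 3 (Duality).** *For $f\in\bar F$ and finitely supported $\mu:F\to[0,\infty)$, let $W_{f,\mu}=\sum_h\mu(h)(\ell_h-\ell_f)$. Then*
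$$J(f)=\sup_\mu\big(-\ln Pe^{W_{f,\mu}}\big)\ \ge\ \psi(a_f,b_f),$$
*and the infimum defining $J(f)$ is attained when it is finite.*

*Proof.* Call the supremum $J'$, and note that $J'\ge0$. Write $W=W_{f,\mu}$. If $Q$ is feasible in Definition 2, Jensen's inequality gives
$$\ln Pe^W\ge QW-D(Q\|P)\ge-D(Q\|P).$$
So $J'\le J(f)$.

Suppose $J'<\infty$ and let $\mathcal K=\{Q:D(Q\|P)\le J'\}$. The densities of its members form a convex, closed, uniformly integrable subset of $L^1(P)$. By the Dunford–Pettis theorem, $\mathcal K$ is weakly compact. For each $\mu$, some $Q\in\mathcal K$ has $QW\ge0$:

- If $PW\ge0$, take $Q=P$.
- If $PW<0$ and $P(W>0)>0$, let $t>0$ minimize $Pe^{tW}$ and take $dQ\propto e^{tW}dP$. Then $QW=0$ and $D(Q\|P)=-\ln Pe^{tW}\le J'$.
- If $W\le0$ almost surely, replacing $\mu$ by $t\mu$ with $t\to\infty$ shows $P(W=0)\ge e^{-J'}$. Take $Q=P(\cdot\mid W=0)$.

For finite $F'\subseteq F$, the image of $\mathcal K$ under $Q\mapsto(Q(\ell_h-\ell_f))_{h\in F'}$ is compact and convex. If it missed the nonnegative orthant, strict separation would give $\mu\ge0$ with $QW<0$ on all of $\mathcal K$, a contradiction. So any finitely many constraints can be met in $\mathcal K$. By compactness, all of them can be met at once. This proves the equality and the attainment.

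Finally, let $\mu$ be a mass $t$ at hypotheses tending to $f^*$. This gives $J(f)\ge-\ln(1-a_f-b_f+a_fe^{-t}+b_fe^t)$. Since $a_f\ge b_f$, the supremum over $t\ge0$ is $\psi(a_f,b_f)$. ∎

## Appendix B: Proofs of Theorem 1 and Proposition 1

**Upper bound on $p_n(s_n)$.** Fix $E'<E(\delta)$. By Lemma 3, each $f\in\overline{F_\delta}$ has some $\mu$ with $Pe^{W_{f,\mu}}<e^{-E'}$. For fixed $\mu$, this condition is open in $f$. By compactness, finitely many $\mu$ cover $\overline{F_\delta}$.

Take one of them, of total mass $|\mu|$. If $f$ is an $s_n$-ERM, then $\prod_ie^{W_{f,\mu}(z_i)}\ge e^{-|\mu|s_n}$. Apply Lemma 1, with $k=v$ and $K=e^{|\mu|}$, to the functions $e^{W_{f,\mu}}$ for those $f\in F_\delta$ covered by $\mu$. Summing over the cover gives
$$p_n(s_n)\le C(n+1)^{2v}e^{Cs_n}e^{-nE'},$$
with $C$ independent of $n$. Let $n\to\infty$ and then $E'\uparrow E(\delta)$.

**A perturbation.** Let $f\in\bar F$ have $J(f)<\infty$, attained by $Q$. For $0<\epsilon\le1$, let $Q_\epsilon$ be the normalization of
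$$Q+\epsilon\,\mathbf 1_{\{\ell_f=0\}}(Q+P).$$
The density of $Q_\epsilon$ is at most $2\frac{dQ}{dP}+1$ and tends to $\frac{dQ}{dP}$ as $\epsilon\to0$. By dominated convergence, $D(Q_\epsilon\|P)\to J(f)$.

For $h\in F$, put $U_h=\{\ell_h>\ell_f\}$ and $V_h=\{\ell_h<\ell_f\}$. Feasibility of $Q$ means $Q(U_h)\ge Q(V_h)$. Also $\ell_f=0$ on $U_h$, $\ell_f=1$ on $V_h$, and the normalizing constant is at most $3$. Therefore
$$Q_\epsilon(U_h)\ge(1+\epsilon)\,Q_\epsilon(V_h)+\tfrac\epsilon3P(U_h).\tag{1}$$

**Lower bound on $p_n(s_n)$.** Take $f\in\overline{F_\delta}$ with $J(f)<\infty$. By (1), the functions $g_h=(1+\epsilon)^{\ell_f-\ell_h}$ satisfy
$$Q_\epsilon g_h=1+\epsilon Q_\epsilon(V_h)-\tfrac\epsilon{1+\epsilon}Q_\epsilon(U_h)\le1.$$
Apply Lemma 1 under $Q_\epsilon$. The probability that some $h\in F$ makes at least $s_n$ fewer mistakes than $f$ is at most $2e^4(n+1)^{2v}(1+\epsilon)^{-s_n}$, which tends to $0$.

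Since $Q_\epsilon\ll P$, almost surely some member of $F_\delta$ agrees with $f$ on the sample. So the event defining $p_n(s_n)$ has $Q_\epsilon^n$-probability tending to $1$. Apply Lemma 2, let $\epsilon\to0$, and take the infimum over $f$. This proves (a).

**Part (b).** Let $f$ be a GLP with $\Delta_P(f)>\delta$ and $J(f)<\infty$. The function $h\mapsto P(\ell_h>\ell_f)$ is continuous and positive on the compact set $\{h\in\bar F:\Delta_P(h)\le\delta\}$. It is therefore at least some $c>0$ there.

We have $L_{Q_\epsilon}\le R_{Q_\epsilon}(f)$, because $f\in\bar F$ and $Q_\epsilon\ll P$. So (1) gives $\Delta_{Q_\epsilon}(h)\ge\epsilon c/3$ for all $h\in F\setminus F_\delta$. Under $Q_\epsilon$, a consistent proper learner thus outputs a member of $F_\delta$ with probability tending to $1$. Apply Lemma 2, let $\epsilon\to0$, and take the infimum over $f$.

**Part (c).** We have
$$\{f\in\bar F:\Delta(f)>\delta\}\subseteq\overline{F_\delta}\subseteq\{f\in\bar F:\Delta(f)\ge\delta\}.$$
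Hence $G(\delta')\le E(\delta)\le G(\delta)$ for $\delta'<\delta$. The monotone function $G$ has at most countably many discontinuities. The remaining claims follow from (a), (b) and the consistency of ERM. ∎

**Proof of Proposition 1.** Let $\mathbf X=[0,1)\cup\{2\}$. With probability $1/2$, let $z=(2,-1)$. Otherwise let $x$ be uniform on $[0,1)$ and, independently, let $y=1$ with probability $1/4$.

Put $N_1=2$ and $N_{k+1}=N_k^5$. A *cell of level $k$* is an interval $[j/N_k,(j+1)/N_k)\subseteq[0,1)$. Let $F$ consist of the hypotheses whose positive set is a cell or a pair $\{2,u\}$ with $u\in[0,1)$. No three points are shattered. Cells have excess risk at most $1/8$, and pairs have excess risk $1/2$.

ERM maximizes the *score*, the number of positive examples in the set minus the number of negative ones. Almost surely the sample points in $[0,1)$ are distinct. Let $I=1$ if some label is positive and $I=0$ otherwise. The best pair has score $I-\#\{i:x_i=2\}$, and some cell has score $I$. Hence $p_n(0)=2^{-n}q_n$, where $q_n$ is the probability that no cell has score at least $2$, given that all $x_i$ lie in $[0,1)$.

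Let $n=N_k^2$. There are at most $2N_k$ cells of level at most $k$. By Chernoff's bound, each has nonnegative score with probability at most $(1-c/N_k)^n$, where $c=1-\sqrt3/2$. Two points share a cell of a higher level with probability at most $n^2/N_{k+1}=1/N_k$. So $q_n\to1$ along this subsequence.

Let $n=N_k$. The number of cells of level $k$ that hold exactly two points, both positive, has mean $(1+o(1))n/(32e)$. Changing one example changes this number by at most $2$. The bounded differences inequality gives $q_n\le e^{-c'n}$ for a constant $c'>0$ and all large $k$. The two subsequences have different rates. ∎

## Appendix C: Proof of Theorem 2

The claimed exponent equals $E_0=\inf_{f\in F_\delta}\psi(a_f,b_f)$. Indeed, $\psi(a,0)=-\ln(1-a)$, and by Assumption 1 every $f\in F$ with $b_f>0$ lies in $F_\delta$. By Lemma 3 and the continuity of $(a_f,b_f)$, we have $E(\delta)\ge E_0$. Theorem 1(a) then gives the upper bound on $p_n(0)$.

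For the lower bound, note that outside a single null set $\ell_{f^*}\le\ell_h$ for all $h\in F_0$ with $\Delta(h)<\gamma$. Every $h\in F\setminus F_\delta$ is a pointwise limit of such hypotheses. So almost surely $f^*$ makes no more mistakes than any $h\in F\setminus F_\delta$. Consequently, for each $f\in F_\delta$,
$$p_n(0)\ge\Pr(P_n\ell_f\le P_n\ell_{f^*}).$$

Suppose $\psi(a_f,b_f)<\infty$. Rescale $P$ on $\{\ell_f>\ell_{f^*}\}$ and on $\{\ell_f<\ell_{f^*}\}$ so that each has mass $\sqrt{a_fb_f}$, and normalize. The resulting $Q$ has $D(Q\|P)=\psi(a_f,b_f)$. Under $Q$, the variable $\ell_f-\ell_{f^*}$ is symmetric, so the event on the right has probability at least $1/2$. Lemma 2 and an infimum over $f$ complete the proof. ∎

## Appendix D: Achievability in Theorems 3 and 4

### A. ERM

Let $\alpha=\sqrt{b_0/(b_0+\delta)}$ and $g_f=\alpha^{\ell_f-\ell_{f^*}}$. Almost surely, every ERM $f$ satisfies $\prod_ig_f(z_i)\ge1$.

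For $f\in F_\delta$ we have $a_f>b_f+\delta$, $a_f+b_f\le1$ and $b_f\le L$. Hence $b_f\le b_0$, and
$$Pg_f=1-(1-\alpha)a_f+(\alpha^{-1}-1)b_f\le1-(1-\alpha)\delta+(\alpha+\alpha^{-1}-2)b_0=e^{-E_{\rm ERM}}.$$
Lemma 1 with $k=v$, $K=1/\alpha$ and $\beta=1$ gives the bound in Theorem 3. ∎

### B. The Link Function

**Lemma 4.** *For $A\in[\frac12,1)$, the function $\sigma$ is $(2\ln B)$-Lipschitz, and $H(r,\sigma(r))\ge0$ for all $r\in[0,1]$, with the convention $0\ln0=0$.*

*Proof.* On $[0,\frac12]$ we have $\sigma'=-H_r/H_s$, evaluated at $s=\sigma(r)$. Here $0\le H_r=\ln\frac{B+s}{A+s}\le2\ln B$. By the weighted AM–GM inequality,
$$H_s=\frac{1-r}{A+s}+\frac r{B+s}\ge e^{-H}=1.$$
Symmetry gives the Lipschitz bound on $[0,1]$.

It remains to show that $H(1-r,-s)\ge0$ for $r\le\frac12$ and $s=\sigma(r)$. For $r=0$ this reads $\ln(A+B-1)\ge0$, which holds. Let $r>0$. Then $s<1-A$, so $Bs<1$. Using $H(r,s)=0$, the claim is equivalent to
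$$\ln(A+s)\ln(A-s)\le\ln(B+s)\ln(B-s).\tag{2}$$

Let $\theta=\ln B\in(0,\ln2]$ and $c_j=\sum_{i=1}^{2j-1}(-1)^{i+1}/i$. For $|u|<1$, differentiating both sides verifies that
$$\ln(1+u)\ln(1-u)=-\sum_{j\ge1}\frac{c_j}{j}u^{2j}.$$
Substitute $\ln(A\pm s)=-\theta+\ln(1\pm Bs)$ and $\ln(B\pm s)=\theta+\ln(1\pm As)$. The two sides of (2) become
$$\theta^2-\sum_{j\ge1}\frac{c_j-\theta}j(Bs)^{2j}\qquad\text{and}\qquad\theta^2-\sum_{j\ge1}\frac{c_j+\theta}j(As)^{2j}.$$

The tail of the alternating harmonic series gives $c_j-\ln2\ge\frac1{2j(2j+1)}>0$. So it suffices to prove, for each $j$, that
$$4j\theta-\ln\frac{c_j+\theta}{c_j-\theta}\ge0\qquad\text{on }[0,\ln2].$$
The left side is concave in $\theta$ and vanishes at $0$. It is positive at $\theta=\ln2$, because
$$16^j(c_j-\ln2)\ge\frac{16^j}{2j(2j+1)}>2>c_j+\ln2.\qquad∎$$

### C. The Committee

**Lemma 5.** *Let $\rho=e^{-E^*(L,\delta)}$ and $\kappa=(B-A)\ln B/(2A-1+\varepsilon)$. For $P\in\mathcal P_L$ and $\xi\ge0$, the learner of Section IV-A satisfies*
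$$\Pr\big(\Delta(\hat f_n)>\delta-\xi\big)\le2(n+1)^{2mv}e^{n\kappa/m}\big(\rho+\varepsilon+2\xi+7/n\big)^n.$$
*Moreover, $\rho\ge1/2$.*

*Proof.* To each committee associate the function
$$g=A+(B-A)\ell_{f^*}+\sigma(r)+\varepsilon,$$
whose values lie in $(0,7/2]$. We show that the chosen committee has a large product of $g$ on the sample, while every bad committee has a small $Pg$.

*The sample product.* We have $A+\sigma+\varepsilon\ge2A-1+\varepsilon$ and $B+\sigma+\varepsilon\ge1$. By Lemma 4, $\omega$ is therefore $2\kappa$-Lipschitz. So
$$\Phi(r+u)-\Phi(r)\le\omega(r)u+\kappa u^2.$$
Replacing $f_j$ by any $h\in F$ in the chosen committee cannot decrease $P_n\Phi$. Hence
$$0\le\frac1mP_n\big[\omega(r)(\ell_h-\ell_{f_j})\big]+\frac\kappa{m^2}.$$
Average over $j$, and take $h$ to agree with $f^*$ on the sample. Almost surely,
$$P_n[\omega(r)\ell_{f^*}]\ge P_n[\omega(r)r]-\kappa/m.$$
Since $\ln g=\ln(A+\sigma(r)+\varepsilon)+\omega(r)\ell_{f^*}$, Lemma 4 gives
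$$P_n\ln g\ge P_nH\big(r,\sigma(r)+\varepsilon\big)-\kappa/m\ge-\kappa/m.\tag{3}$$

*The expectation.* Let $f$ be the classifier produced from an arbitrary committee. Since $r(x,-1)=1-r(x,1)$, we have $\sigma(r(x,y))=\tau yf(x)$. Thus $P\sigma(r)=\tau(1-2R_P(f))$, and
$$Pg=A+\tau+(B-A-2\tau)L_P-2\tau\Delta(f)+\varepsilon.$$

If $L<\frac12-\delta$, the coefficient of $L_P$ is $A+B-2\ge0$, and $L_P\le\lambda$. Otherwise this coefficient is zero, and $\lambda=\frac12-\delta$. In both cases $\tau\le1$, and $\Delta(f)>\delta-\xi$ implies
$$Pg\le\big[1+(A+B-2)\lambda-2(1-A)\delta\big]+\varepsilon+2\xi.\tag{4}$$
The bracket equals $1-(\sqrt{\lambda+2\delta}-\sqrt\lambda)^2$ when $A=\sqrt{\lambda/(\lambda+2\delta)}$. It equals $1-\delta+\lambda/2$ when $A=\frac12$. So it equals $\rho$ in both regimes, and it is at least $1-\delta\ge\frac12$.

The functions $g$ have at most $(T+1)^{mv}$ restrictions to any $T$ points. Apply Lemma 1 to the committees with $\Delta(f)>\delta-\xi$, using (3) and (4). ∎

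**Proof of Theorem 4(a).** Let $V=v\ln(n+1)$, $m=\lceil(n/V)^{2/3}\rceil$ and $\varepsilon=m^{-1/2}$. If $V>n$, the bound is trivial because $E^*\le\ln2$.

Otherwise $m\le2(n/V)^{2/3}$. Also $\kappa\le2/\varepsilon$, so $\kappa/m\le2\varepsilon$. Lemma 5 gives
$$\Pr\big(\Delta(\hat f_n)>\delta-\xi\big)\le\rho^n\exp\big(15+2mV+4n\varepsilon+4n\xi\big).\tag{5}$$
Each of $2mV$ and $4n\varepsilon$ is at most $4n^{2/3}V^{1/3}$. Take $\xi=0$. ∎

**Proof of Theorem 4(c).** Partition $\mathbf R^N$ into dyadic cubes of side $2^{-n}$. Cut each cube into two slabs, labeled $1$ and $-1$, so that the resulting binary classifier $\tilde f_n$ has the same Lebesgue integral on that cube as $\hat f_n$.

Let $w\in L^1(\mathbf R^N)$ be the feature density multiplied by $\mathbf E[y\mid x]$, so that $R_P(f)=\frac12-\frac12\int fw$. Let $w_n$ be obtained by averaging $w$ over each cube. Then $\int(\tilde f_n-\hat f_n)w_n=0$, and for every sample
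$$|R_P(\tilde f_n)-R_P(\hat f_n)|\le\|w-w_n\|_1=:\xi_n.$$
Since $\xi_n\to0$, inequality (5) with $\xi=\xi_n$ proves the claim. ∎

## Appendix E: Converses in Theorems 3 and 4

We use the following consequence of Lemma 2. Suppose that $D(Q\|P_i)\le D_0$ for $i=1,\dots,k$, and that every permitted output has $\Delta_{P_i}>\delta$ for some $i$. Under $Q^n$, one of these $k$ failure events has probability at least $1/k$. Hence
$$\max_i\eta_n(P_i)\ge e^{-n(D_0+o(1))}.\tag{6}$$

### A. Two Distributions

If $|F|\ge3$, there are $f_1,f_{-1}\in F$ and points $x,x'$ such that $f_u(x)=u$ and $f_1(x')=f_{-1}(x')=y'$. Let $0<b<a$ with $a+b\le1$. For $u=\pm1$, let $P_u$ put masses $a$, $b$ and $1-a-b$ on $(x,u)$, $(x,-u)$ and $(x',y')$, respectively. Then $L_{P_u}=b$.

Let $Q$ be proportional to $(\sqrt{ab},\sqrt{ab},1-a-b)$ on the same three points. Then $D(Q\|P_u)=\psi(a,b)$ for both $u$.

A binary classifier has excess risk at least $a-b$ under one of the $P_u$. Take $a=b_0+\delta$ and $b=b_0-\epsilon$, apply (6), and let $\epsilon\downarrow0$. This completes the proof of Theorem 3.

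An arbitrary classifier has $R_{P_1}+R_{P_{-1}}\ge a+b$. So its excess risk is at least $(a-b)/2$ under one of the $P_u$. Take $a=\lambda+2\delta$ and $b=\lambda-\epsilon$. This proves Theorem 4(b) when $\lambda\ge2\delta/3$.

### B. Rich Classes

Let $\lambda<2\delta/3$ and $0<\epsilon<\lambda$. Set
$$b=\lambda-\epsilon,\qquad c=\delta-\tfrac32b+\epsilon,\qquad w=1-5b-c.$$
Then $c>0$ and $w-c=1-2\lambda-2\delta\ge0$. Take $M>1/\epsilon$ and the points of Definition 3. Let $P_{u,j}$ put

- mass $4b$ on $(x_0,u)$ and mass $b$ on $(x_0,-u)$;
- mass $w/M$ on each $(x_i,-1)$, for $1\le i\le M$;
- mass $c$ on $(x_j,1)$.

The hypothesis $f_{u,j}$ has risk $b+w/M<\lambda$, so $P_{u,j}\in\mathcal P_L$.

For any classifier $f$, write $q_i=(1+f(x_i))/2$. Its risk averaged over $(u,j)$ is
$$\frac{5b}2+\frac1M\sum_{i=1}^M\big(wq_i+c(1-q_i)\big)\ge\frac{5b}2+c.$$
Hence for some $(u,j)$ its excess risk is at least $\frac32b+c-w/M>\delta$.

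Let $Q$ be proportional to the measure with mass $2b$ on each of $(x_0,\pm1)$ and mass $w/M$ on each $(x_i,-1)$, $1\le i\le M$. The total mass of this measure is $Z=4b+w=1-\delta+b/2-\epsilon$. For all $(u,j)$,
$$D(Q\|P_{u,j})=-\ln Z+\frac{2b}Z\big(\ln\tfrac12+\ln2\big)=-\ln Z.$$
As $\epsilon\downarrow0$, this tends to $-\ln(1-\delta+\lambda/2)$. By (6), the proof of Theorem 4(b) is complete. ∎

### C. Distributions with Densities

For $k$-boundary and linear classes, the points above can be chosen off the decision boundaries of the finitely many hypotheses involved. Replace each point by the uniform distribution on a small ball on which these hypotheses are constant. The proof of Theorem 4(b) is unchanged, with $f$ replaced by its average on each ball.

For ERM, use the resulting version of $P_1$ from Section A of this appendix, with $a=b_0+\delta$ and $b=b_0-\epsilon>0$. Both labels occur throughout the ball around $x$, and $f_{-1}$ is correct on the other ball. So $f_{-1}$ is a GLP, with excess risk $\delta+\epsilon$. It is optimal under $Q$, so $G(\delta)\le\psi(a,b)$. By Theorem 1(b) and $\epsilon\downarrow0$, the worst-case exponent of every ERM over distributions in $\mathcal P_L$ with a density is still $E_{\rm ERM}(L,\delta)$.
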